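\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Cbb}{\mathbb{C}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\cl}{\mathcal}
\newcommand{\wt}{\widetilde}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\iBPDN}{\mbox{\emph{i}BPDN}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator*{\argmin}{argmin}

\title{Compressed Sensing with Partially Known Support\\
at One Fourier Sample per Known Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of a signal of length $n$ from samples of its
Fourier transform, when a set $T$ of $s$ support indices is known and $k$
further significant coefficients lie at unknown places. For general $T$,
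the existing guarantees for the innovative Basis Pursuit DeNoise program
(\iBPDN) require a number of samples that exceeds $s$ by at least a
logarithmic factor.

We prove that, for every $T$ and every $\theta\in(0,1]$,
$$\max\big\{(1+\theta)s,\ k\,(\theta^{-1}\log n)^{O(1)}\big\}$$
samples are enough. They are selected from $T$ in randomized polynomial
time, and they make \iBPDN\ $\ell_2-\ell_1$ instance optimal for all signals
and all bounded noises simultaneously. In particular, $(1+o(1))s$ samples
recover the $s$ coefficients on $T$ together with $s/{\rm polylog}(n)$
arbitrary others. The result holds for any orthonormal sensing basis that is
incoherent outside $T$.

The proof rests on a concentration inequality for the resolvent of a
determinantal point process. We also deduce that the cancel-then-recover
strategy attains the optimal order of noise amplification, and we end with a
summary of the selection algorithm.
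\end{abstract}

\section{Introduction}

Compressed Sensing (CS) shows that a $k$-sparse vector of $\Cbb^n$ can be
stably computed from $k\,{\rm polylog}(n)$ of its Fourier coefficients
\cite{CT,RV,Bou,HR}. If the support is known and has size $s$, the problem
is linear and the logarithms disappear. The barrier method of Batson,
Spielman and Srivastava \cite{BSS} then selects $(1+\theta)s$ coefficients
on which least squares is stable \cite{BSU,CD,CDKU}.

This paper is about the situation in between, introduced by Vaswani and Lu
\cite{VL} with dynamic Magnetic Resonance Imaging in mind. A large part $T$
of the support, of size $s$, is known, and a small \emph{innovation} of size
$k$ is not. Jacques \cite{Jac} proved that minimizing the $\ell_1$ norm
outside $T$ is stable under a Restricted Isometry Property (RIP) of order
$s+2k$. That hypothesis costs at least of the order of $s\log(n/s)$
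measurements, as if $T$ were unknown. Comparing his result with the
cancel-then-recover strategy of Davenport et al.\ \cite{DBWB}, he raised the
question of what can be gained from a condition attached to the single set
$T$.

For Gaussian matrices the gain is known. Bandeira, Scheinberg and Vicente
\cite{BSV} obtain $O(s+k\log(n/k))$ measurements, and by rotation invariance
cancelling $T$ costs exactly $s$ of them. Fourier matrices have no such
invariance. The RIP bounds above give $(s+k)\,{\rm polylog}(n)$. Adcock,
Boyer and Brugiapaglia \cite{ABB} adapt the sampling density to the support,
for a fixed signal with random signs, and their conditions still ask for at
least of the order of $s\log n$ samples. We know of no earlier bound of the
form $O(s)+k\,{\rm polylog}(n)$ that is valid for every $T$.

We show that such a bound holds, and that the constant in front of $s$ can
be taken arbitrarily close to its optimal value $1$
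(Theorem~\ref{thm:main}). The difficulty is that, with so few samples, the
projection that cancels $T$ is far from the identity. The projected columns
need not be bounded, whereas boundedness is the basis of the RIP proofs for
Fourier matrices. We therefore draw the samples from a determinantal process
adapted to $T$, and we control the cancellation through a new concentration
inequality for that process (Theorem~\ref{thm:dpp}). The power of $\log n$
obtained in this way is very large. If a constant factor on $s$ is accepted,
a simpler argument gives $O(s+k\log^5n)$ samples (Theorem~\ref{thm:const}).

\section{Framework and Notations}

The signal is $x\in\Cbb^n$, and $T\subset\{1,\dots,n\}$ is any set of size
$s\geq1$. It need not be contained in the support of $x$. For a vector $u$
and an index set $E$, $u_E$ agrees with $u$ on $E$ and vanishes elsewhere,
and $\Sigma_E$ is the space of vectors supported in $E$. As in \cite{Jac},
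we put $r=x_{T^c}$ and
$$e_0(r;k)=k^{-1/2}\|r-r^k\|_1,$$
where $r^k$ keeps the $k$ largest entries of $r$.

A norm without subscript is the Euclidean norm or the operator norm. The
$e_j$, $j\ge1$, are the canonical basis vectors. For weights $w_i\geq0$ we
write $w(E)=\sum_{i\in E}w_i$ and $\|u\|_w^2=\sum_iw_i|u_i|^2$. We set
$L=\log(2n)$. The letters $c,C$ denote positive universal constants that may
change from line to line.

\section{Sensing Model}

Let $U\in\Cbb^{n\times n}$ be unitary, with
\begin{equation}\label{eq:coh}
|U_{ij}|\leq\mu/\sqrt n\qquad\text{for all $i$ and all }j\notin T.
\end{equation}
The Fourier and Hadamard matrices have $\mu=1$. Nothing is assumed about the
columns in $T$. Given a set $\Omega$ of $m$ rows, the sensing matrix $\Phi$
consists of these rows of $U$ multiplied by $\sqrt{n/m}$. We observe
$$y=\Phi x+\nu,\qquad\|\nu\|\leq\epsilon.$$
The set $\Omega$ may depend on $T$, but not on $x$ or $\nu$. The fraction of
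samples in excess of $s$ is
$$\rho=1-s/m.$$

\section{Reconstruction Program}

We use the program of \cite{VL,Jac} without any change:
\begin{equation}
x^*\in\argmin_u\|u_{T^c}\|_1\quad\text{s.t.}\quad\|y-\Phi u\|\leq\epsilon.
\tag{\iBPDN}
\end{equation}
The following lemma is the standard robust null space argument
\cite{FR,BSV}.

\begin{lemma}\label{lem:nsp}
Let $E$ be $T^c$ or $\{1,\dots,n\}$. Suppose that
\begin{equation}\label{eq:nsp}
\|h_E\|\leq B\|\Phi h\|+\frac{\|h_{T^c}\|_1}{4\sqrt k}
\qquad\text{for all }h\in\Cbb^n.
\end{equation}
Then every solution of \iBPDN\ satisfies
$\|(x-x^*)_E\|\leq4B\epsilon+e_0(r;k)$.
\end{lemma}

\begin{proof}
Let $h=x^*-x$, $z=h_{T^c}$, and let $T_0$ be the support of $r^k$. From
$\|r+z\|_1\leq\|r\|_1$ we get
$\|z\|_1\leq2\|z_{T_0}\|_1+2\|r-r^k\|_1\leq2\sqrt k\,(\|h_E\|+e_0(r;k))$.
Insert this and $\|\Phi h\|\leq2\epsilon$ in \eqref{eq:nsp}.
\end{proof}

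\section{\iBPDN\ and $\ell_2-\ell_1$ Instance Optimality with
$(1+\theta)s$ Samples}

\begin{theorem}\label{thm:main}
There are universal constants $c_*,C_*,C>0$ with the following property. Let
$U$ and $T$ satisfy \eqref{eq:coh}, let $s<m\leq n$, and let $k\geq1$ obey
\begin{equation}\label{eq:hyp}
\mu^2k\leq c_*\,(\rho/L)^{C_*}\,m.
\end{equation}
A randomized algorithm, using ${\rm poly}(n)$ arithmetic operations, selects
a set $\Omega$ of $m$ rows such that, with probability at least $1-1/n$,
\begin{align}
\|x-x^*\|&\leq C\rho^{-3/2}\epsilon+e_0(r;k),\label{eq:err}\\
\|(x-x^*)_{T^c}\|&\leq C\rho^{-1/2}\epsilon+e_0(r;k),\label{eq:errinn}
\end{align}
simultaneously for all $x$, all $\epsilon\ge0$, all noises with
$\|\nu\|\le\epsilon$ and all solutions $x^*$ of \iBPDN. In particular, for
$\theta\in(0,1]$ it is enough that
$$m\geq\max\big\{(1+\theta)s,\ c_*^{-1}\mu^2k\,(2L/\theta)^{C_*}\big\}.$$
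\end{theorem}

The last assertion follows from $\rho\geq\theta/2$. The proof gives
$C_*=602$, which we have not tried to reduce. Since $c_*$ is small,
\eqref{eq:hyp} allows us to assume that $n$ is large.

The rows are selected in three stages. Volume sampling first produces a pool
of $O(mL^4)$ rows on which the cancelled columns are still bounded. A
determinantal process then keeps at most $s+\rho m/2$ of these rows, and
this is the main stage. Finally, at most $\rho m/2$ rows are added to
stabilize the coefficients on $T$.

\subsection{Preliminaries}\label{sec:prelim}

Let $\ell_i=\sum_{j\in T}|U_{ij}|^2$. Replace row $i$ of $U$ by
$n_i=1+\lfloor n\ell_i/s\rfloor$ copies of itself, each divided by
$\sqrt{n_i}$. The new matrix $\wt U$ has orthonormal columns and
$N\in[n,2n]$ rows. If $\varphi_i^*$ denotes its $i$th row restricted to $T$,
then
\begin{equation}\label{eq:split}
\sum_i\varphi_i\varphi_i^*=\Id,\qquad\|\varphi_i\|^2\leq\frac{2s}N,\qquad
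|\wt U_{ij}|\leq\kappa:=\frac{2\mu}{\sqrt N}\quad(j\notin T).
\end{equation}
We shall select a set $\Omega'$ of at most $m$ rows of $\wt U$, and take for
$\Omega$ any $m$ rows of $U$ that include their originals. Then
\begin{equation}\label{eq:back}
\|(\wt Uh)_{\Omega'}\|^2\leq\|(Uh)_\Omega\|^2\leq\frac{2m}N\|\Phi h\|^2.
\end{equation}

The next lemma collects two classical tools, Maurey's empirical method as
used in \cite{RV} and the level set decomposition of \cite{Bou,HR}.

\begin{lemma}\label{lem:net}
Let $M\leq2n$, and let $\chi_j\in\Cbb^M$ be at most $n$ vectors with
$\|\chi_j\|_\infty\leq1$. Write $f_\zeta=\sum_j\zeta_j\chi_j$.
\begin{enumerate}
\item[(a)] Any $\cl F\subset\{f_\zeta:\|\zeta\|_1\leq1\}$ contains, for each
$l\geq1$, a $2^{-l}$-net for $\|\cdot\|_\infty$ with at most
$\exp(C4^lL^2)$ points.
\item[(b)] Let $p>0$, and let $w$ be random weights with
$\Ebb e^{-w(E)}\leq e^{-p\#E}$ for every set $E$. With probability at least
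$1-n^{-4}$, for all $\zeta$,
$$\|f_\zeta\|_w^2\geq\tfrac p{48}\|f_\zeta\|^2-C(1+p)L^3\|\zeta\|_1^2.$$
\item[(c)] If instead $\Ebb e^{w(E)}\leq e^{p\#E}$ for every $E$, then with
the same probability, for all $\zeta$,
$$\|f_\zeta\|_w^2\leq48p\|f_\zeta\|^2+C(1+p)L^3\|\zeta\|_1^2.$$
\end{enumerate}
\end{lemma}

\begin{proof}
Each $f\in\cl F$ is the mean of a random vector with values among
$\pm2\chi_j$ and $\pm2{\rm i}\chi_j$. By Hoeffding's inequality and a union
bound on the coordinates, some average of $\lceil C4^lL\rceil$ such values
is within $2^{-l-1}$ of $f$. There are at most $\exp(C4^lL^2)$ averages.
Picking one point of $\cl F$ near each useful average proves (a).

For (b) and (c), take $f=f_\zeta$ with $\|\zeta\|_1\leq1$, and let
$J=\lceil\log_2(2n)\rceil$. Let $f^{(l)}$ approximate $f$ in the $l$th net,
and put $E_l=\{i:|f_i^{(l)}|\geq2\cdot2^{-l}\}$. This set lies between
$\{|f|\geq3\cdot2^{-l}\}$ and $\{|f|\geq2^{-l}\}$. Hence, coordinatewise,
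\begin{equation}\label{eq:levels}
\frac34\sum_{l=1}^J4^{-l}1_{E_l}\ \leq\ |f|^2\ \leq\
36\sum_{l=1}^J4^{-l}1_{E_l}+9\cdot4^{-J}.
\end{equation}
By Markov's inequality and a union bound, with probability at least
$1-n^{-4}$ all possible sets $E_l$ satisfy $w(E_l)\geq p\#E_l-C4^lL^2$ in
case (b). In case (c) they satisfy $w(E_l)\leq p\#E_l+C4^lL^2$, and the
total weight is at most $pM+CL$. Summing \eqref{eq:levels} against $w$ and
against the counting measure gives the two claims.
\end{proof}

\subsection{A concentration inequality for determinantal processes}

Let $H$ be a Hermitian $M\times M$ matrix with $\|H\|<1$. The determinantal
process with kernel $K=(\Id+H)/2$ is the random set
$\Omega_0=\{i:\sigma_i=1\}$, where $\sigma\in\{\pm1\}^M$ has the law
$$\Pbb(\sigma)=2^{-M}\det(\Id+\sigma H).$$
Here and below, a vector of $[-1,1]^M$ is identified with the corresponding
diagonal matrix. This process can be sampled in polynomial time. For every
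$E$, the count $\#(\Omega_0\cap E)$ is distributed as a sum of independent
Bernoulli variables whose means are the eigenvalues of the principal
submatrix of $K$ on $E$ \cite{HKPV}.

\begin{theorem}\label{thm:dpp}
Let $\alpha,\eta\in(0,1]$ and $\|H\|\leq1-\alpha$. If $\|u\|,\|u'\|\leq1$
and $\|u\|_\infty\leq\lambda$, then
$$\Pbb\big(|u'^*(\sigma+H)^{-1}u|>\eta\big)\leq
3\exp\big(-c\,\alpha^{128}\eta^{44}/\lambda^2\big).$$
\end{theorem}

Two features will matter: only one of the two vectors has to be flat, and
the dependence on $\alpha$ is polynomial. We reveal $\sigma$ gradually
through Gaussian noise, which is Eldan's stochastic localization
\cite{Eld,EM}. As in \cite{MS}, concentration is inherited from the Wiener
measure through a Lipschitz map.

\begin{proof}
\emph{Step 1: algebra.} For $a\in[-1,1]^M$, the matrix $(\Id+Ha)^{-1}$ has
norm at most $1/\alpha$. Define
$$\Gamma=(\Id+Ha)^{-1}H,\quad g=(\Id+Ha)^{-1}u,\quad
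g'=(\Id+Ha)^{-1}u',\quad F(a)=u'^*a\,g.$$
The matrix $\Gamma=H(\Id+aH)^{-1}$ is Hermitian. We have $F(0)=0$ and
$F(\sigma)=u'^*(\sigma+H)^{-1}u$. The resolvent identity gives
\begin{equation}\label{eq:res}
g(a)-g(\tilde a)=-\Gamma(a)(a-\tilde a)g(\tilde a),\qquad
F(a)-F(\tilde a)=g'(a)^*(a-\tilde a)g(\tilde a).
\end{equation}
With $\partial_j=\partial/\partial a_j$ we have
$\partial_j\Gamma=-\Gamma e_je_j^*\Gamma$ and
\begin{equation}\label{eq:der}
\partial_jg=-\Gamma e_jg_j,\quad\partial_jF=\overline{g'_j}\,g_j,\quad
\partial_j^2g=-2\Gamma_{jj}\partial_jg,\quad
\partial_j^2F=-2\Gamma_{jj}\partial_jF.
\end{equation}
Let $D=(\Id-a^2)^{1/2}$, with diagonal entries $D_j$, and let
$H_a=a+D\Gamma D$. We claim that
\begin{equation}\label{eq:contr}
\|H_a\|\leq1.
\end{equation}
Given $v$, put $v'=(\Id+aH)^{-1}Dv$. Then $H_av=av+DHv'$ and $v'=Dv-aHv'$.
Since $a^2+D^2=\Id$, this gives
$\|H_av\|^2+\|v'\|^2=\|v\|^2+\|Hv'\|^2$, and \eqref{eq:contr} follows.

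\medskip
\emph{Step 2: the observation process.} For $\xi\in\Rbb^M$ let $a=\tanh\xi$,
coordinatewise. The determinant is affine in each $\sigma_j$, so
$$\Lambda(\xi):=\log\Ebb e^{\scp\xi\sigma}
=\sum_j\log\cosh\xi_j+\log\det(\Id+aH).$$
Its gradient $b(\xi)$ has entries $b_j=a_j+D_j^2\Gamma_{jj}=(H_a)_{jj}$. Its
Hessian has entries $\delta_{ij}-|(H_a)_{ij}|^2$. By \eqref{eq:contr}, the
Hessian has norm at most $2$, and so $b$ is $2$-Lipschitz.

Let $\xi_t=t\sigma+B_t$, where $B$ is an independent Brownian motion in
$\Rbb^M$. Given the observations up to time $t$, the law of $\sigma$ is its
initial law tilted by $e^{\scp{\xi_t}\sigma}$, and its mean is $b(\xi_t)$.
For real $v$, the Hessian bound gives
$\Ebb[e^{\scp v{\sigma-b(\xi)}}\mid\xi_t=\xi]\leq e^{\|v\|^2}$. Thus, for
$\omega>0$,
\begin{equation}\label{eq:subg}
\Pbb\big(|\scp v{\sigma-b(\xi)}|>\omega\|v\|\ \big|\ \xi_t=\xi\big)
\leq2e^{-\omega^2/4}.
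\end{equation}
Moreover $d\xi_t=b(\xi_t)\,dt+dW_t$ for a standard Brownian motion $W$
\cite{EM}.

Borell's inequality \cite{Bor} states that, for any set of paths of Wiener
measure at least $1/2$, $W$ lies within Cameron--Martin distance $\omega$ of
this set with probability at least $1-e^{-\omega^2/2}$. By Gronwall's lemma,
such a shift of $W$ moves $\xi_t$ by at most $\omega\sqrt t\,e^{2t}$.
Therefore, if $\Pbb(\xi_t\in\cl G)\geq1/2$, then
\begin{equation}\label{eq:borell}
\Pbb\big({\rm dist}(\xi_t,\cl G)<\omega e^{3t}\big)\geq1-e^{-\omega^2/2}.
\end{equation}

\medskip
\emph{Step 3: propagation of flatness.} Evaluate all the quantities of
Step~1 at $a_t=\tanh\xi_t$, and put $q=Dg$ and $q'=Dg'$. These processes are
bounded. It\^o's formula gives
$$da_j=D_j^2\,(dW_j+D_j^2\Gamma_{jj}\,dt),\qquad
dD_j=-a_jD_j\,dW_j-D_j\big(a_jD_j^2\Gamma_{jj}+\tfrac12\big)dt.$$
By \eqref{eq:der} the drifts of $g$ and $F$ cancel. Using the product rule
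for $q$, we obtain
$$dg=-\sum_j\Gamma e_jD_jq_j\,dW_j,\qquad
dF=\sum_j\overline{q'_j}\,q_j\,dW_j,\qquad
dq=-\sum_jH_ae_j\,q_j\,dW_j-\tfrac12q\,dt.$$
The Hessian of $|\cdot|^4$ on $\Cbb$ is at most $12|\cdot|^2$. So the drift
of $\|q\|_4^4$ is at most
$$-2\|q\|_4^4+6\sum_{i,j}|q_i|^2|(H_a)_{ij}|^2|q_j|^2\leq4\|q\|_4^4,$$
because the matrix $(|(H_a)_{ij}|^2)$ has row and column sums at most $1$.
This growth rate does not depend on $\alpha$. As $\|u\|_4^4\leq\lambda^2$,
we get $\Ebb\|q\|_4^4\leq e^{4t}\lambda^2$, and in the same way
$\Ebb\|q'\|_4^4\leq e^{4t}$.

The same computation bounds the drift of $\|g\|_4^4$ by
$6\alpha^{-2}\|g\|_4^2\|q\|_4^2$. By Cauchy--Schwarz, the derivative of
$(\Ebb\|g\|_4^4)^{1/2}$ is then at most $3\alpha^{-2}e^{2t}\lambda$.
Integrating, and using the It\^o isometry for $F$, we find
\begin{equation}\label{eq:mom}
\big(\Ebb\|g(a_t)\|_4^4\big)^{1/2}\leq2\alpha^{-2}e^{2t}\lambda,\qquad
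\Ebb|F(a_t)|^2\leq\tfrac14e^{4t}\lambda.
\end{equation}

\medskip
\emph{Step 4: the part that remains hidden.} We claim that
\begin{equation}\label{eq:hidden}
\Ebb\|(\sigma-a_t)g(a_t)\|^2\leq18\alpha^{-4}e^{-t/2}.
\end{equation}
Fix $i$, and let $\tilde a$ be obtained from $a_t$ by replacing $B_{t,i}$
with an independent copy. Then $\tilde a$ has the law of $a_t$, and
\eqref{eq:res} gives $|g_i(a_t)|\leq3\alpha^{-1}|g_i(\tilde a)|$. The
variable $X=t+\sigma_iB_{t,i}$ is Gaussian with mean and variance $t$, and
it is independent of $\tilde a$. Also
$(\sigma_i-a_{t,i})^2=(1-\tanh X)^2\leq2e^{-X}$, and
$\Ebb e^{-X}=e^{-t/2}$. So the $i$th term in \eqref{eq:hidden} is at most
$18\alpha^{-2}e^{-t/2}\Ebb|g_i(a_t)|^2$. Summing over $i$ proves the claim.

\medskip
\emph{Step 5: comparison with a typical observation.} With $a=\tanh\xi$, set
$$\Delta(\xi)=\Ebb\big[\|(\sigma-a)g(a)\|^2\mid\xi_t=\xi\big]
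=\sum_i|g_i(a)|^2\big(1+a_i^2-2a_ib_i(\xi)\big).$$
Let $\cl G$ be the set of $\xi$ for which
$$|F(a)|^2\leq2e^{4t}\lambda,\qquad
\|g(a)\|_4^2\leq6\alpha^{-2}e^{2t}\lambda,\qquad
\Delta(\xi)\leq72\alpha^{-4}e^{-t/2}.$$
By \eqref{eq:mom}, \eqref{eq:hidden} and Markov's inequality,
$\Pbb(\xi_t\notin\cl G)\leq\frac18+\frac19+\frac14<\frac12$.

Let $\omega\geq1$. Condition on a value $\xi_t=\xi$ that lies within
$\omega e^{3t}$ of some $\tilde\xi\in\cl G$. Put $\tilde a=\tanh\tilde\xi$
and $v_i=\tilde a_i|g_i(\tilde a)|^2$, so that
$\|v\|\leq\|g(\tilde a)\|_4^2$. Outside the event in \eqref{eq:subg},
\begin{align*}
\|(\sigma-\tilde a)g(\tilde a)\|^2
&=\Delta(\tilde\xi)-2\scp v{\sigma-b(\xi)}-2\scp v{b(\xi)-b(\tilde\xi)}\\
&\leq72\alpha^{-4}e^{-t/2}+36\alpha^{-2}e^{5t}\lambda\omega.
\end{align*}
By \eqref{eq:res},
$|F(\sigma)-F(\tilde a)|\leq\alpha^{-1}\|(\sigma-\tilde a)g(\tilde a)\|$.
Together with \eqref{eq:borell}, this shows that
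$$|F(\sigma)|^2\leq144\alpha^{-6}e^{-t/2}+76\alpha^{-4}e^{5t}\lambda\omega$$
with probability at least $1-3e^{-\omega^2/4}$. Choose $t$ and $\omega$ so
that both terms equal $\eta^2/2$, that is,
$e^{t/2}=288\alpha^{-6}\eta^{-2}$ and $\omega=c\alpha^{64}\eta^{22}/\lambda$.
If this $\omega$ is less than $1$, the bound $3e^{-\omega^2/4}$ holds
trivially.
\end{proof}

\subsection{A pool of rows on which cancellation preserves incoherence}

Let $M=\min\{N,\lceil C_1mL^4\rceil\}$, where $C_1$ is a large constant. For
a set $S$ of $M$ rows of $\wt U$, let $\Psi$ be the matrix formed by these
rows, multiplied by $\sqrt{N/M}$. Let $P$ be the orthogonal projector of
$\Cbb^M$ onto $V=\Psi\Sigma_T$, and let $Q=\Id-P$.

\begin{lemma}\label{lem:pool}
The set $S$ can be drawn in polynomial time so that, with probability at
least $1-3n^{-3}$, we have $\dim V=s$, $P_{ii}\leq400s/M$ for all $i$, and
\begin{align}
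\|h\|&\leq C\|\Psi h\|+C\mu L^{3/2}M^{-1/2}\|h_{T^c}\|_1
&&(h\in\Cbb^n),\label{eq:pool}\\
\|Q\Psi e_j\|_\infty&\leq4\mu/\sqrt M&&(j\notin T).\label{eq:flat}
\end{align}
\end{lemma}

\begin{proof}
If $M=N$, this follows from \eqref{eq:split}. Otherwise we use the reverse
iterative volume sampling of Derezi\'nski and Warmuth \cite{DW}. Start from
the set $S_N$ of all rows. Given $S_t$ of size $t$, put
$$A_t=\sum_{i\in S_t}\varphi_i\varphi_i^*,\qquad
p_t(i,l)=\varphi_i^*A_t^{-1}\varphi_l,$$
and delete the row $l\in S_t$ with probability $(1-p_t(l,l))/(t-s)$. Stop at
$S=S_M$.

Deleting $l$ multiplies $\det A_t$ by $1-p_t(l,l)$. By induction, the law of
$S_t$ is therefore proportional to $\det A_t$. By the Cauchy--Binet formula,
$S_t$ is distributed as a random set of $s$ rows completed by $t-s$ other
rows chosen uniformly. Hence it can be coupled to contain a uniform
$(t-s)$-subset of all the rows. The comparison of sampling without and with
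replacement \cite[Theorem~4]{Hoe} gives, for $t\geq M$,
$$\Ebb e^{-\#(S_t\cap E)}\leq\big(1-(1-e^{-1})\#E/N\big)^{t-s}
\leq e^{-t\#E/(4N)}.$$

The space $\wt U\Sigma_T$ has an orthonormal basis with entries at most
$C\sqrt{L/N}$. Indeed, multiply the columns in $T$ by a Haar unitary matrix,
and use \eqref{eq:split}, the subgaussian tail of a coordinate on the
sphere, and a union bound. Consequently we can write $\wt Uh=f_\zeta$ as in
Lemma~\ref{lem:net}, with
$\|\zeta\|_1\leq C\sqrt{sL/N}\,\|h\|+\kappa\|h_{T^c}\|_1$. If $C_1$ is
large, Lemma~\ref{lem:net}(b) shows that, with probability at least
$1-2n^{-3}$,
\begin{equation}\label{eq:allt}
\|(\wt Uh)_{S_t}\|^2\geq\frac t{200N}\|h\|^2-CL^3\kappa^2\|h_{T^c}\|_1^2
\qquad\text{for all $h$ and all }t\geq M.
\end{equation}
This gives \eqref{eq:pool}. It also gives $A_t\succeq\frac t{200N}\Id$,
which implies $|p_t(i,l)|\leq400s/t\leq1/2$ for all $i,l$. Only
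\eqref{eq:flat} remains to be proved.

Fix $j\notin T$ and let $u=\wt Ue_j$. Its least squares residual
$g_t(i)=u_i-\sum_{l\in S_t}p_t(i,l)u_l$ is defined on all $N$ rows, and
$g_N=u$ by orthogonality. When $l$ is deleted, the Sherman--Morrison formula
gives
$$g_{t-1}(i)-g_t(i)=\frac{p_t(i,l)\,g_t(l)}{1-p_t(l,l)}.$$
Freeze the process as soon as $A_t\succeq\frac t{200N}\Id$ fails or
$\|g_t\|_\infty>2\kappa$. Before that time, the increment has conditional
mean $(t-s)^{-1}\sum_{l\in S_t}p_t(i,l)g_t(l)$, which is zero by the normal
equations. Its modulus is at most $C\kappa s/M$. Since
$\sum_{l\in S_t}|p_t(i,l)|^2=p_t(i,i)$, its conditional variance is at most
$C\kappa^2s/t^2$, and these variances sum to at most $C\kappa^2s/M$.

By Freedman's inequality \cite{Fre}, the frozen process ends within $\kappa$
of $u_i$, except with probability $4e^{-cM/s}$. The sum of these
probabilities over $i$ and $j$ is at most $n^{-3}$. Outside this event, and
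on \eqref{eq:allt}, no freezing occurs and $\|g_M\|_\infty\leq2\kappa$.
Finally, $Q\Psi e_j$ is the restriction of $\sqrt{N/M}\,g_M$ to $S$.
\end{proof}

\subsection{Stabilizing the known part}

The next lemma is a variant of the lower barrier method of \cite{BSS}, in
the randomized form of Chkifa and Dolbeault \cite{CD}. We start it from a
given set and keep the weights bounded.

\begin{lemma}\label{lem:bss}
Let $\psi_1,\dots,\psi_M\in\Cbb^s$ satisfy $\sum_i\psi_i\psi_i^*=\Id$, and
write $A(w)=\sum_iw_i\psi_i\psi_i^*$. Let $w^0\in\{0,1\}^M$, $\gamma>0$ and
$\Theta\geq16M$ satisfy $\Tr(A(w^0)+\gamma\Id)^{-1}\leq\Theta$. For each
integer $d\leq M$, one can draw in polynomial time weights $w$ with
$w^0\leq w\leq2$, differing from $w^0$ in at most $d$ entries, such that
$$A(w)\succeq\Big(\frac d{4\Theta}-\gamma\Big)\Id,\qquad
\Ebb e^{(w-w^0)(E)}\leq e^{d\#E/M}\quad\text{for all }E.$$
\end{lemma}

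\begin{proof}
We maintain a barrier $b$, initially $-\gamma$, such that
$Y=(A-b\Id)^{-1}$ is positive definite with $\Tr Y\leq\Theta$, where
$A=A(w)$. Each of $d$ steps raises it to $b'=b+1/(4\Theta)$, so $b'\leq1/64$
throughout. Put $Z=(A-b'\Id)^{-1}$. Then $Y\preceq Z\preceq2Y$ and
$\Tr Z-\Tr Y\leq\Tr(Z^2)/(4\Theta)$.

If $\Tr Z\leq\Theta$, we leave $w$ unchanged. Otherwise, define the scores
$$\pi_i=4\Theta\,\frac{\psi_i^*Z^2\psi_i}{\Tr(Z^2)}-\psi_i^*Z\psi_i,$$
whose sum is at least $2\Theta$. From $\Tr(Z^2)\geq(\Tr Z)^2/s$ we get
$$\Tr(Z^2A)=\Tr Z+b'\Tr(Z^2)\leq(s/\Theta+b')\Tr(Z^2)\leq\Tr(Z^2)/8.$$
So the indices with $w_i\geq1$ have total score at most $\Theta/2$. Hence
the indices with $w_i<1$ and $\pi_i\geq1$ have total score at least
$2\Theta-\Theta/2-M\geq\Theta$. Draw one of them with probability
proportional to $\pi_i$, and add $1/\pi_i\le1$ to $w_i$. By the
Sherman--Morrison formula, $\Tr Z$ drops by exactly $\Tr(Z^2)/(4\Theta)$,
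which restores the invariant.

In one step, $w(E)$ grows by at most $1$, and by at most $\#E/\Theta$ in
conditional mean. The exponential moment follows from $e^t\leq1+2t$ on
$[0,1]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Fix a pool that satisfies Lemma~\ref{lem:pool}, and set
\begin{equation}\label{eq:par}
\beta=\frac{\rho m}{2M},\qquad\alpha=c_2\beta\rho,\qquad
H=(1-\alpha)P-(1-\beta)Q,\qquad k_1=\frac{C_3k}{\rho^2}.
\end{equation}
The constants are chosen in the following order: $c_2\leq1/64$ small, then
$C_3$ large, then $c_*$ small. We have $\alpha\leq\beta\leq1/2$,
$\|H\|\leq1-\alpha$ and $c\rho^2L^{-4}\leq\alpha\leq c_2\rho^2$. Draw
$\Omega_0$ from the determinantal process with kernel $K=(\Id+H)/2$, and put
$G=(\sigma+H)^{-1}$. This matrix is Hermitian, with $\|G\|\le1/\alpha$.

\medskip
\emph{Step 1: the size of $\Omega_0$.} All but $s$ eigenvalues of $K$ equal
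$\beta/2$, and $M\beta/2=\rho m/4$. By Chernoff's bound,
$\#\Omega_0\leq s+\rho m/2$ except with probability $e^{-\rho m/12}$.

\medskip
\emph{Step 2: completion.} Let $\psi_i=Pe_i\in V\simeq\Cbb^s$, and let
$A=\sum_{i\in\Omega_0}\psi_i\psi_i^*$, acting on $V$. The matrix $\sigma+H$
is the sum of $(2-\alpha-\beta)P$ and a diagonal matrix that equals $\beta$
on $\Omega_0$ and $\beta-2$ elsewhere. By Sylvester's determinant identity,
the law of $\Omega_0$ is proportional to
$$(\beta/2)^{\#\Omega_0}(1-\beta/2)^{M-\#\Omega_0}\det(A+\gamma\Id),
\qquad\gamma=\frac{\alpha\beta}{2(2-\alpha-\beta)}
\in\Big[\frac{\alpha\beta}4,\frac{\alpha\beta}2\Big].$$
If the rows were kept independently with probability $\beta/2$, the mean of
$\det(A+\gamma'\Id)$ would be $(\beta/2+\gamma')^s$, since this determinant
is affine in each indicator. Using $e^{t/2}\leq1+t$ on $[0,1]$, we deduce
$$\Ebb\exp\Big(\frac\gamma2\Tr(A+\gamma\Id)^{-1}\Big)
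\leq\Ebb\frac{\det(A+2\gamma\Id)}{\det(A+\gamma\Id)}
=\Big(\frac{\beta/2+2\gamma}{\beta/2+\gamma}\Big)^s\leq e^{2\gamma m/\beta}.$$
Thus $\Tr(A+\gamma\Id)^{-1}\leq\Theta:=8m/\beta=16M/\rho$, except with
probability $e^{-\alpha m/2}$.

When this holds, apply Lemma~\ref{lem:bss} with $w^0=1_{\Omega_0}$ and
$d=\lfloor\rho m/2\rfloor\geq\rho m/4$. Otherwise put $w=w^0$. Let $\Omega'$
be the support of $w$. Outside the two exceptional events, $\#\Omega'\leq m$
and
\begin{equation}\label{eq:low}
\|v\|_w^2\geq\Big(\frac{\beta\rho}{128}-\gamma\Big)\|v\|^2
\geq\frac{\beta\rho}{256}\|v\|^2\qquad(v\in V).
\end{equation}
Since $K_{ii}\leq Cm/M$, we also have $\Ebb e^{w(E)}\leq e^{Cm\#E/M}$. By
Lemma~\ref{lem:net}(c), \eqref{eq:flat} and \eqref{eq:hyp}, except with
probability $n^{-4}$,
\begin{equation}\label{eq:up}
\|Q\Psi z\|_w\leq C\sqrt{m/M}\,\big(\|Q\Psi z\|+\|z\|_1/\sqrt{k_1}\big)
\qquad(z\in\Sigma_{T^c}).
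\end{equation}
The constant here depends neither on $c_2$ nor on $C_3$.

\medskip
\emph{Step 3: chaining.} Let
$$\cl F=\big\{f=Q\Psi z:\ z\in\Sigma_{T^c},\ \|z\|_1\leq\sqrt{k_1},\
\|f\|\leq1\big\},\qquad R=4\mu\sqrt{k_1/M}\leq1.$$
We claim that, except with probability $n^{-4}$,
\begin{equation}\label{eq:small}
|f^*Gf|\leq1/4\qquad\text{for all }f\in\cl F.
\end{equation}
By \eqref{eq:flat}, Lemma~\ref{lem:net}(a) applies to $\cl F/R$. For
$f\in\cl F$, let $f^{(l)}\in\cl F$ be a net point with
$\|f-f^{(l)}\|_\infty\leq2^{-l}R$, and let $f^{(0)}=0$. Since
$\alpha\geq cn^{-2}$, there is $J\leq CL$ with
$2\alpha^{-1}\sqrt M\,2^{-J}\leq1/8$. Replacing $f$ by $f^{(J)}$ then
changes $f^*Gf$ by at most $1/8$.

Write $f^{(J)}=3\sum_{l=1}^Ju_l$, where $u_l=(f^{(l)}-f^{(l-1)})/3$. We have
$\|u_l\|\leq1$ and $\|u_l\|_\infty\leq2^{-l}R$. For each $l$, there are at
most $\exp(C4^lL^2)$ possible pairs $(u_l,u_{l'})$ with $l'\leq l$. Take
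$\eta=1/(72J^2)$. By Theorem~\ref{thm:dpp}, the probability that some pair
has $|u_{l'}^*Gu_l|>\eta$ is at most
$$\sum_{l\geq1}3\exp\Big(4^l\big(CL^2-c\,\alpha^{128}\eta^{44}/R^2\big)\Big).$$
Now $\alpha^{128}\eta^{44}/R^2\geq c\rho^{258}L^{-600}m/(\mu^2k)$. So the
sum is at most $n^{-4}$ under \eqref{eq:hyp}, with $C_*=602$ and $c_*$
small. Outside this event, $|(f^{(J)})^*Gf^{(J)}|\leq9J^2\eta=1/8$, because
$G$ is Hermitian. This proves \eqref{eq:small}.

By \eqref{eq:hyp}, all the exceptional events, including that of
Lemma~\ref{lem:pool}, have total probability at most $1/n$. The rest of the
proof is deterministic.

\medskip
\emph{Step 4: a dual certificate.} Given $h\in\Cbb^n$, put
$$z=h_{T^c},\quad\tau=\|z\|_1/\sqrt{k_1},\quad\bar y=\Psi h,\quad
v=P\bar y,\quad f=Q\bar y=Q\Psi z.$$
Suppose first that $\|f\|>\tau$. Then $f/\|f\|\in\cl F$, so $g=Gf$ satisfies
$|\scp fg|\leq\|f\|^2/4$. From $\sigma g=f-Hg$ and $Hf=-(1-\beta)f$ we get
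$$\|g\|^2-\|Hg\|^2=\|f\|^2+2(1-\beta)\scp fg\leq\tfrac32\|f\|^2.$$
Since $\Id-H^2\succeq\frac32(\alpha P+\beta Q)$, it follows that
$$\alpha\|Pg\|^2+\beta\|Qg\|^2\leq\|f\|^2.$$
Next, $2g_{\Omega_0}=(\sigma+\Id)g=f+\alpha Pg+(2-\beta)Qg$, whence
$2\|g_{\Omega_0}\|\leq4\beta^{-1/2}\|f\|$. Finally,
$(\sigma+H)\bar y=2\bar y_{\Omega_0}-\alpha v-(2-\beta)f$. Therefore
$$\|f\|^2=\scp{\bar y}f=\scp{(\sigma+H)\bar y}g
=2\scp{\bar y_{\Omega_0}}{g_{\Omega_0}}-\alpha\scp v{Pg}-(2-\beta)\scp fg.$$
The last term has modulus at most $\|f\|^2/2$, and so
\begin{equation}\label{eq:cert}
\|f\|\leq8\beta^{-1/2}\|\bar y_{\Omega'}\|+2\sqrt\alpha\,\|v\|.
\end{equation}

\medskip
\emph{Step 5: conclusion.} For every $h$, we combine \eqref{eq:low} and
\eqref{eq:up} with $v=\bar y-f$, $w\leq2$ and $m/M=2\beta/\rho$. This gives
\begin{equation}\label{eq:v}
\|v\|\leq C(\beta\rho)^{-1/2}\|\bar y_{\Omega'}\|+C\rho^{-1}(\|f\|+\tau),
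\end{equation}
with $C$ independent of $c_2$. As $\alpha=c_2\beta\rho\leq c_2\rho^2$, we
may fix $c_2$ so that
$2\sqrt\alpha\|v\|\leq\frac14(\|\bar y_{\Omega'}\|+\|f\|+\tau)$. If
$\|f\|>\tau$, then \eqref{eq:cert} yields
$\|f\|\leq17\beta^{-1/2}\|\bar y_{\Omega'}\|$. By \eqref{eq:back},
$\beta^{-1/2}\|\bar y_{\Omega'}\|\leq2\rho^{-1/2}\|\Phi h\|$. Hence, in all
cases,
$$\|f\|\leq34\rho^{-1/2}\|\Phi h\|+\tau.$$
There is a vector $h'$ with $h'_{T^c}=z$ and $\Psi h'=f$. Apply
\eqref{eq:pool} to $h'$ and to $h$. Its last term is at most $\tau$ by
\eqref{eq:hyp}, and with \eqref{eq:v} we obtain
$$\|z\|\leq C\big(\rho^{-1/2}\|\Phi h\|+\tau\big),\qquad
\|h\|\leq C\rho^{-1}\big(\rho^{-1/2}\|\Phi h\|+\tau\big).$$
These constants do not depend on $C_3$, so we can choose $C_3$ to make
$C\tau/\rho\leq\|z\|_1/(4\sqrt k)$. Then \eqref{eq:nsp} holds with
$B=C\rho^{-1/2}$ for $E=T^c$, and with $B=C\rho^{-3/2}$ for
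$E=\{1,\dots,n\}$. Lemma~\ref{lem:nsp} completes the proof.\qed

\section{Observations}

First, the leading constant is optimal, since $m\geq s$ is already needed to
determine the signals of $\Sigma_T$. The excess can even be polynomially
smaller than $s$. If $n$ is polynomial in $s$ and $\mu^2k\leq s^{1-a}$ for a
fixed $a>0$, Theorem~\ref{thm:main} applies with
$m=s+O(s^{1-a/C_*}\log s)$.

Second, uniformly random rows cannot give such a result. Let $U$ be the
Fourier matrix, let $s$ divide $n$, and let $T$ be the subgroup of order $s$
of $\mathbb Z_n$. On $T$, a row depends only on its index modulo $s$. All
$s$ residues must be sampled, which takes $(1-o(1))s\log s$ independent
uniform draws.

Third, the rows have to depend on $T$. Suppose that $\Phi$ has unit columns
and that \iBPDN\ has noise constant $B$ for every $T$ of size $s$. Taking
$y=0$ shows that $\|u\|\leq B\|\Phi u\|$ for all $s$-sparse $u$. There are
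at least $(n/4s)^{s/2}$ sets of size $s$ whose pairwise intersections are
smaller than $s/2$ \cite[Lemma~10.12]{FR}. By averaging, each of them
carries a sign vector $u$ with $\|\Phi u\|\leq\sqrt s$. The images of these
vectors are $\sqrt s/B$ apart, and a comparison of volumes in $\Rbb^{2m}$
gives
$$m\geq\frac{s\log(n/4s)}{4\log(1+2B)}.$$
The RIP hypothesis of \cite{Jac} implies $\|u\|\le\sqrt2\|\Phi u\|$ for all
$s$-sparse $u$. So it fails for the partial Fourier matrices of
Theorem~\ref{thm:main} whenever $m\leq2s$ and $n/s$ is large.

Finally, the dependence on $T$ suits the two situations that motivate
\cite{VL,Jac}. A fixed set, such as the coarse wavelet coefficients of an
image, is known before the acquisition, and its columns are exempt from
\eqref{eq:coh}. For a sequence of $s$-sparse signals with at most $k$ new
indices per frame, the rows can be selected from the previous support.
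Without noise, and given the initial support, each frame is then recovered
exactly from the $m$ samples of Theorem~\ref{thm:main}, with a failure
probability of at most $1/n$ per frame.

\section{Connection to the Cancel-then-Recover Strategy}

Let $\wt\Phi$ be $\Phi$ followed by the orthogonal projection onto
$(\Phi\Sigma_T)^\perp$. The strategy of \cite{DBWB} recovers $x_{T^c}$ from
the projected measurements, whose dimension is only $m-s$. Minimizing over
$h_T$ in \eqref{eq:nsp} with $E=T^c$, we see that our matrices satisfy
$$\|z\|\leq C\rho^{-1/2}\|\wt\Phi z\|+\frac{\|z\|_1}{4\sqrt k}
\qquad(z\in\Sigma_{T^c}).$$
By Lemma~\ref{lem:nsp}, Basis Pursuit DeNoise applied after the cancellation
therefore obeys \eqref{eq:errinn}.

The factor $\rho^{-1/2}$ has the best possible order when $s\leq n/2$. Take
any $m$ rows such that $\Phi$ is injective on $\Sigma_T$. Since
$\Phi\Phi^*=\frac nm\Id$, we have $\sum_{j\notin T}\|\wt\Phi e_j\|^2=\rho n$.
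So there is a signal with $x_{T^c}=e_j$ and $\|\Phi x\|\leq\sqrt{2\rho}$. At
noise level $\epsilon=\sqrt{2\rho}$, no decoder can distinguish it from the
zero signal.

The analysis in \cite{DBWB} uses a $\delta$-stable embedding, under which
the measurements of the known part and of the innovation are almost
orthogonal. Theorem~\ref{thm:main} does without this property. When $m$ is a
large multiple of $s$, near orthogonality can be obtained on a part of the
rows, and this leads to a much smaller power of $L$.

\begin{theorem}\label{thm:const}
Under \eqref{eq:coh}, suppose that $C(s+\mu^2kL^5)\leq m\leq n$. One can
draw $m$ rows in polynomial time so that, with probability at least $1/2$,
\iBPDN\ satisfies $\|x-x^*\|\leq C\epsilon+e_0(r;k)$ for all signals and
all noises with $\|\nu\|\le\epsilon$.
\end{theorem}

\begin{proof}
We work with $\wt U$, and $P$ now denotes the projector onto
$V=\wt U\Sigma_T$. Put $p=m/(4N)$, $k_1=C_4k$, $R=\kappa\sqrt{k_1}$ and
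$$\cl F=\{\wt Uz:\ z\in\Sigma_{T^c},\ \|z\|_1\leq\sqrt{k_1},\ \|z\|\leq1\}.$$
Let $\Omega_1$ contain each row independently with probability $p$. Draw $w$
from Lemma~\ref{lem:bss}, with $\psi_i=\varphi_i$, $w^0=0$, $\Theta=16N$,
$\gamma=s/\Theta$ and $d=\lfloor m/2\rfloor$. Let $\Omega'$ be the union of
$\Omega_1$ and the support of $w$. By Chernoff's bound and
Lemmas~\ref{lem:net} and~\ref{lem:bss}, the following hold with probability
at least $3/4$. We have $\#\Omega'\leq m$ and, for all $v\in V$ and
$f\in\cl F$,
$$\|v\|_w^2\geq cp\|v\|^2,\qquad\|f\|_w^2+\|f_{\Omega_1}\|^2\leq Cp,\qquad
\|f_{\Omega_1}\|^2\geq cp\ \text{ if }\|f\|=1.$$

We next bound $X=\sup_{f\in\cl F}\|P(f_{\Omega_1})\|$. Since $Pf=0$,
symmetrization gives $\Ebb X\leq2\Ebb\sup_f\|A_f\varepsilon\|$, where
$\varepsilon$ is a vector of independent signs and
$A_f=P\,{\rm diag}(f_{\Omega_1})$. For a symmetric set $\cl A$ of matrices,
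the chaos bound of Krahmer, Mendelson and Rauhut \cite{KMR} and Dudley's
integral give
$$\Ebb\sup_{A\in\cl A}\|A\varepsilon\|\leq C\sup_{A\in\cl A}\|A\|_F
+C\int_0^\infty\sqrt{\log\cl N(\cl A,t)}\,dt,$$
where $\cl N$ is the covering number in operator norm.

Here $\|A_f\|_F^2\leq\frac{2s}N\|f_{\Omega_1}\|^2$, and
$\Ebb\sup_f\|f_{\Omega_1}\|^2\leq Cp$ by Lemma~\ref{lem:net}(c). With
$P_1=P\,{\rm diag}(1_{\Omega_1})$, we have
$\|A_f-A_{f'}\|\leq\|P_1\|\,\|f-f'\|_\infty$. The integral is thus at most
$C\|P_1\|RL^2$, by Lemma~\ref{lem:net}(a) at scales above $R/N$ and by the
volume bound below that scale. The matrix Chernoff inequality \cite{Tro}
gives $\Ebb\|P_1\|^2\leq C(p+sL/N)\leq CpL$. Altogether,
$$\Ebb X\leq Cp\sqrt{(s+\mu^2k_1L^5)/m}.$$
So $X\leq\delta p$ with probability at least $3/4$, where $\delta$ is as
small as we wish if the constant in the hypothesis is large.

Now write $\wt Uh=v+f$ with $v\in V$ and $f=\wt Uh_{T^c}$, and put
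$\tau=\|h_{T^c}\|_1/\sqrt{k_1}$. The bounds on $\|\cdot\|_w$ and
\eqref{eq:back} give $\|v\|\leq C(\|\Phi h\|+\|f\|+\tau)$. If $\|f\|>\tau$,
then
$$cp\|f\|^2\leq\|f_{\Omega_1}\|^2
=\scp{\wt Uh}{f_{\Omega_1}}-\scp v{P(f_{\Omega_1})}
\leq p\|f\|\big(C\|\Phi h\|+\delta\|v\|\big).$$
For small $\delta$, this implies $\|f\|\leq C\|\Phi h\|$. In all cases
$\|h\|\leq C(\|\Phi h\|+\tau)$, with $C$ independent of $C_4$. For $C_4$
large this is \eqref{eq:nsp}, and Lemma~\ref{lem:nsp} applies.
\end{proof}

\section{Numerical Method}

The selection in Theorem~\ref{thm:main} uses only $m$ and the $s$ columns of
$U$ indexed by $T$. After the rows have been split as in
Section~\ref{sec:prelim}, it runs as follows.
\begin{enumerate}
\item Delete rows by the rule of Lemma~\ref{lem:pool} until $M$ remain.
\item On these rows, sample the determinantal process with kernel
$(1-\frac\alpha2)P+\frac\beta2Q$, with $\alpha$ and $\beta$ as in
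\eqref{eq:par}, by the algorithm of \cite{HKPV}.
\item Run $\lfloor(m-s)/2\rfloor$ steps of Lemma~\ref{lem:bss}. Return the
originals of the selected rows, completed arbitrarily to $m$ rows.
\end{enumerate}
There are $O(n)$ steps in all, each made of standard operations on matrices
of order at most $2n$. The weights $w$ play no role once the rows are
chosen. The matrix $\Phi$ is thus an unweighted tight frame, and the
Douglas--Rachford iteration described in \cite{Jac} applies to it directly.

\section{Conclusion}

When the sampler knows $T$, each known support index costs $1+o(1)$ Fourier
samples, and \iBPDN\ still recovers stably any innovation of size up to
$s/{\rm polylog}(n)$. This holds for every $T$, and uniformly over the
signals.

Because of the size of $C_*$, Theorem~\ref{thm:main} is an asymptotic
statement and not a practical sampling prescription. We also have not proved
the purely additive bound $m=s+k\,{\rm polylog}(n)$ that Gaussian matrices
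achieve. Whether it holds for Fourier samples and every $T$ is left open.

\end{document}
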